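# The dimensions in which the alternative theorem for generalized variational inequalities is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhao and Yuan showed that a generalized variational inequality GVI$(K,f,g)$ has a solution or an exceptional family, provided that arbitrarily large truncations of it are solvable. We ask for which pairs $(K,g)$ this alternative holds for every continuous $f$. For an unbounded closed convex semialgebraic set $K\subset\mathbb R^n$ of dimension $k$ and a continuous semialgebraic map $g$, the question is shown to be undecidable if and only if $k$ is odd, $k\ge3$ and $n\ge 2k-1$. In these dimensions the maps $g$ with this property cannot even be enumerated, already for $K=\mathbb R^k_+\times\{0\}$ and proper polynomial $g$. For this cone, the same examples show that one cannot enumerate the maps $g$ for which strict feasibility implies solvability whenever $f$ is monotone, or quasi-$P_*^M$, relative to $g$ on $g^{-1}(K)$.

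*Keywords:* Generalized variational inequality; Complementarity problem; Exceptional family; Quasi-$P_*^M$-maps; Undecidability

## 1. Introduction

Given continuous maps $f,g:\mathbb R^n\to\mathbb R^n$ and a closed convex set $K\subset\mathbb R^n$, the generalized variational inequality GVI$(K,f,g)$ asks for a point $x$ with

$$g(x)\in K,\qquad (y-g(x))^{T}f(x)\ge0\quad\text{for all }y\in K. \tag{1}$$

For the cone $K^{n,k}=\mathbb R^k_+\times\{0\}\subset\mathbb R^n$ this is the mixed complementarity problem

$$g_i(x)\ge0,\quad f_i(x)\ge0,\quad g_i(x)f_i(x)=0\quad(i\le k),\qquad g_i(x)=0\quad(i>k). \tag{2}$$

When $g$ is the identity, solvability is often proved by excluding the exceptional sequences of Smith [15] or the exceptional families of Isac et al. [9]. Zhao and Yuan [18] extended this method to (1), and showed that there is always a solution or an exceptional family if arbitrarily large truncations of the problem are solvable. Their assumption is automatic for the identity map. In that case they deduced that strictly feasible quasi-$P_*^M$-complementarity problems are solvable. Other existence and alternative theorems for general $g$ were given in Refs. [9,12,17].

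The best possible improvement of the Zhao–Yuan theorem would replace its assumption by a verifiable condition on $(K,g)$ that holds exactly when the alternative is valid for all $f$. Our first aim is to determine when such a condition exists. For semialgebraic data with $\dim K=k$, we prove that there is a decision algorithm unless $k$ is odd, $k\ge3$ and $n\ge2k-1$. In those dimensions, every sufficient condition that can be confirmed by a finite computation misses some proper polynomial map $g$ for which the alternative is valid. The smallest such case is problem (2) with $n=5$ and $k=3$. Our second aim is to show that the same limitation applies to extensions of the quasi-$P_*^M$ existence theorem to problem (2).

The closest earlier results concern the extension of maps into a sphere $S^q$, $q\ge 2$. This problem is decidable for complexes of dimension at most $2q-1$ [3], and for all complexes if $q$ is odd [16]. Čadek et al. [4] proved that it is undecidable for $2q$-dimensional complexes if $q$ is even; see also Skopenkov [14]. We use their idea of encoding quadratic equations by Whitehead products. Franek and Krčál [6] transferred these results to robust zeros of systems of equations, and obtained undecidability for polynomial systems as well.

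Those thresholds refer to the dimension of a complex. What matters for (1) is the dimension of the ambient space, and a $2q$-dimensional complex may need $\mathbb R^{4q+1}$. We show that, for even $q$, the extension problem is still decidable for complexes in $\mathbb R^{2q}$, and we construct undecidable instances on algebraic hypersurfaces in $\mathbb R^{2q+1}$.

Section 2 expresses the alternative as an extension problem. Section 3 constructs the undecidable instances, Section 4 treats all other dimensions, and Section 5 gives conclusions.

## 2. Alternative property

All maps are continuous. Let $K\subset\mathbb R^n$ be an unbounded closed convex set of dimension $k$, with affine hull $\operatorname{aff}K$, relative interior $\operatorname{ri}K$ and normal cones $N_K(y)$. As in Ref. [18], put

$$c(y)=\beta\|y\|^2+(1-\beta)d^Ty,\qquad K_r=\{y\in K: c(y)\le r\},$$

where either $0<\beta\le1$, or $\beta=0$, $K=\mathbb R^n_+$ and $d>0$. The sets $K_r$ are compact.

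**Definition 2.1.** An *exceptional family* for GVI$(K,f,g)$ is a sequence $\{x^j\}$ such that $g(x^j)\in K$, $\|g(x^j)\|\to\infty$ and

$$-f(x^j)\in\mu_j\nabla c(g(x^j))+N_K(g(x^j))\quad\text{with }\mu_j>0. \tag{3}$$

The pair $(K,g)$ has the *alternative property* if, for every $f$, GVI$(K,f,g)$ has a solution or an exceptional family.

Under the constraint qualification of Ref. [18], writing $N_K$ in terms of multipliers turns (3) into the definition given there.

Fix $p\in\operatorname{ri}K$. Let $S\cong S^{k-1}$ be the unit sphere of the subspace $L=\operatorname{aff}K-p$. For $r>c(p)$ define the closed sets

$$Z=g^{-1}(\operatorname{aff}K),\qquad B_r=\{x\in Z: g(x)\notin\operatorname{ri}K\ \text{ or }\ c(g(x))\ge r\},$$

and the map $v=(g-p)/\|g-p\|:B_r\to S$.

We shall often use Borsuk's homotopy extension theorem: whether a map from a closed subset of a metric space into a sphere extends to the whole space depends only on its homotopy class.

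The next criterion is a version of the classical link between solvability and essential maps; compare Refs. [8,10] and [6, Lemma 3.3]. The implication from (b) to (a) is the alternative theorem of Ref. [18].

**Theorem 2.1.** *The following statements are equivalent.*

(a) *$(K,g)$ has the alternative property.*

(b) *For every $f$, the problem* GVI$(K_r,f,g)$ *is solvable for arbitrarily large $r$.*

(c) *There is no $r>c(p)$ for which $v|B_r$ extends to a map $Z\to S$.*

**Proof.** (c)$\Rightarrow$(b). Suppose that GVI$(K_r,f,g)$ is unsolvable for some $r>c(p)$. With $P_{K_r}$ the Euclidean projection, $w=g-P_{K_r}(g-f)$ then maps $X=g^{-1}(K_r)$ into $L\setminus\{0\}$.

Let $x\in X\cap B_r$ and $t>0$. The point $g(x)+t(g(x)-p)$ is not in $K_r$, for otherwise convexity would give $g(x)\in\operatorname{ri}K$ and $c(g(x))<r$. Since $g(x)-w(x)\in K_r$, the vector $w(x)$ is not a negative multiple of $v(x)$. Hence $v$ and $w/\|w\|$ are homotopic on $X\cap B_r$. So $v$ extends over $X$, and therefore over $Z=X\cup B_r$, contrary to (c).

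(b)$\Rightarrow$(a). Let $x$ solve GVI$(K_r,f,g)$ with $r>c(p)$. Then $g(x)$ minimizes $y^Tf(x)$ over $y\in K$ subject to $c(y)\le r$, and $p$ is a Slater point. Thus the inclusion in (3) holds at $x$ with some $\mu\ge0$ satisfying $\mu(c(g(x))-r)=0$. If (1) has no solution, then $\mu>0$ and $c(g(x))=r$. Letting $r\to\infty$ gives an exceptional family.

(a)$\Rightarrow$(c). Suppose that $W:Z\to S$ extends $v|B_r$. By Tietze's theorem, $W$ extends to a map $f:\mathbb R^n\to\mathbb R^n$. A point $x\in Z\setminus B_r$ does not solve (1), because $g(x)\in\operatorname{ri}K$ and $f(x)\in L\setminus\{0\}$. A point $x\in B_r$ does not solve (1), because

$$(p-g(x))^Tf(x)=-\|g(x)-p\|<0. \tag{4}$$

If $\{x^j\}$ were an exceptional family, then $c(g(x^j))>r$ for large $j$, so that $x^j\in B_r$. But (3) gives

$$(p-g(x^j))^Tf(x^j)\ge\mu_j\big(c(g(x^j))-c(p)\big)>0,$$

contradicting (4). Hence (a) fails. $\square$

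Since the sets $K_r$ are compact and exhaust $K$, condition (c) does not depend on $(\beta,d)$. We take $\beta=1$ from now on.

**Definition 2.2.** For $x,x'\in g^{-1}(K)$ write $\Delta f=f(x)-f(x')$ and $\Delta g=g(x)-g(x')$. We call $f$ *monotone relative to $g$* if $\Delta f^T\Delta g\ge0$ for all such pairs. We call it *quasi-$P_*^M$ relative to $g$* if, for some $\tau\ge0$ and all such pairs,

$$f(x')^T\Delta g>\tau\max_i\Delta f_i\Delta g_i\quad\Longrightarrow\quad f(x)^T\Delta g\ge0. \tag{5}$$

Problem (2) is *strictly feasible* if some $u$ satisfies $g(u)\in K^{n,k}$ and $f_i(u)>0$ for $i\le k$.

Monotonicity implies (5) with $\tau=0$. The argument of [18, Theorem 3.1] carries over as follows.

**Corollary 2.1.** *Suppose that $(K^{n,k},g)$ has the alternative property. If $f$ is quasi-$P_*^M$ relative to $g$ and* (2) *is strictly feasible, then* (2) *has a solution.*

**Proof.** Otherwise there is an exceptional family $\{x^j\}$. Let $y$, $\bar y$ and $b$ consist of the first $k$ components of $g(x^j)$, $g(u)$ and $f(u)$, respectively. By (3), the first $k$ components of $f(x^j)$ have the form $s-\mu y$, where $\mu>0$, $s\ge0$ and $s^Ty=0$. For large $j$ the numbers

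$$a_1=b^T(y-\bar y),\qquad a_2=(s-\mu y)^T(\bar y-y)\ge\mu y^T(y-\bar y)$$

are positive, and $a_1+a_2\ge C_1(1+\mu)\|y\|$ with $C_1>0$ independent of $j$. Moreover,

$$(y_i-\bar y_i)(s_i-\mu y_i-b_i)\le\tfrac14\mu\bar y_i^2+b_i\bar y_i .$$

So the maximum in (5) for the pair $x^j,u$ is at most $C_2(1+\mu)$, with $C_2$ independent of $j$. Applying (5) in both orders gives $a_1,a_2\le\tau C_2(1+\mu)$. This bounds $\|y\|$, a contradiction. $\square$

## 3. Undecidability for the complementarity problem

Semialgebraic sets and maps will always be given by first-order formulas with rational coefficients. By Tarski's theorem, first-order statements about them are decidable [1]. Hence, if a semialgebraic object satisfying given first-order conditions is known to exist, it can be computed by trying all formulas in turn. We call this *search*. Real parameters cause no difficulty, since the transfer principle allows them to be taken algebraic.

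Let $k\ge3$ be odd and put $q=k-1$. For the moment let $n=2q+1=2k-1$. Write $x=(\omega,\xi)\in\mathbb R^k\times\mathbb R^q$, and identify $S$ with the unit sphere of $\mathbb R^k$.

We encode systems in integer unknowns of the form

$$z_0=1,\qquad z_{j1}z_{j2}+z_{j3}z_{j4}=0\quad(1\le j\le m),\qquad \ell_t(z)=0\quad(1\le t\le l), \tag{6}$$

where the $\ell_t$ are integer linear forms on $\mathbb Z^{4m+1}$.

Every Diophantine equation can be put in this form. First introduce variables for intermediate results, so that each equation is affine or has the form $y_1y_2=y_3$. Store each variable as the first entry of a block $(z_{j1},\dots,z_{j4})$ whose other entries are set to zero. Replace constants by multiples of $z_0$, and express $y_1y_2=y_3$ by a new block equal to $(y_1,y_2,-z_0,y_3)$. By the negative solution of Hilbert's tenth problem [11], the set of unsolvable systems (6) is not recursively enumerable.

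**Lemma 3.1.** *From a system* (6) *one can compute a compact semialgebraic set $P\subset\{\|\omega\|\ge2\}$ of dimension at most $2q$, and semialgebraic maps $\alpha_t:S\to P$, with the following properties.*

(i) *$P\cap\{\|\omega\|=2\}$ is the sphere $\Sigma=2S\times\{0\}$.*

(ii) *System* (6) *is solvable if and only if there is a map $h:P\to S$ of degree one on $\Sigma$ such that every $h\circ\alpha_t$ is null-homotopic.*

**Proof.** The boundary of a tubular neighbourhood of a standard $q$-sphere in $\mathbb R^{2q+1}$ is $S^q\times S^q$. Joining two polyhedral copies by a tube gives a fixed polyhedron

$$M\cong(S^q\times S^q)\,\#\,(S^q\times S^q)$$

in $\mathbb R^n$. Up to homotopy, $M$ is a wedge of four suitably oriented $q$-spheres $\iota_1,\dots,\iota_4$, with one $2q$-cell attached by the sum of Whitehead products $[\iota_1,\iota_2]+[\iota_3,\iota_4]$.

A map from this wedge to $S$ with degrees $z_1,\dots,z_4$ therefore extends over $M$ exactly when

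$$(z_1z_2+z_3z_4)[\mathrm{id},\mathrm{id}]=0\quad\text{in }\pi_{2q-1}(S).$$

As $q$ is even, $[\mathrm{id},\mathrm{id}]$ has Hopf invariant $\pm2$ and hence infinite order [7, Section 4.B]. The condition is thus $z_1z_2+z_3z_4=0$.

Place translates $M_1,\dots,M_m$ of $M$ in successive disjoint slabs of the half-space $\omega_1>2$. Join $\Sigma,M_1,\dots,M_m$ in a row by segments between points where $\omega_1$ is extremal. The resulting set $P$ satisfies (i) and is homotopy equivalent to $\Sigma\vee M_1\vee\dots\vee M_m$.

The group $\pi_q(P)=H_q(P)$ is free on $\Sigma$ and the $4m$ spheres above. The possible degree vectors of maps $P\to S$ on these generators are exactly the integer solutions of the quadratic equations in (6). Let $\alpha_t$ represent the combination of the generators whose coefficients are those of $\ell_t$; it is constructed by composing pinch maps with the generators. If $h$ has degree vector $z$, then $\deg(h\circ\alpha_t)=\ell_t(z)$. This proves (ii). $\square$

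We next pass to an algebraic set without increasing the ambient dimension. The method is the radial projection used in the deformation theorem of Federer and Fleming [5].

**Lemma 3.2.** *Let $Y\subset\mathbb R^n$ be a compact semialgebraic set of dimension less than $n$, and let $\varepsilon>0$ be rational. One can compute finitely many round $(n-1)$-spheres with rational centres and radii such that:*

(i) *each sphere has diameter less than $\varepsilon$ and lies in the $\varepsilon$-neighbourhood of $Y$;*

(ii) *there is a map $\pi$ from $Y$ into their union with $\|\pi(x)-x\|<\varepsilon$ for all $x\in Y$.*

**Proof.** Choose a rational $\zeta>0$ with $2n(2n+1)^n\zeta<\varepsilon$. Take the closed balls of radius $n\zeta$ that are centred in $\zeta\mathbb Z^n$ and meet $Y$. They cover $Y$, and their boundary spheres satisfy (i). Reducing the lattice coordinates modulo $2n+1$ divides the balls into at most $(2n+1)^n$ classes, each consisting of disjoint balls.

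Start with the inclusion of $Y$ and treat the classes in turn. At each stage the current map is Lipschitz, so its image is compact and has measure zero. In each ball of the current class choose an interior point outside this image. Compose the map with radial projection from these points onto the boundaries of their balls, leaving points outside the balls fixed. The new map is again Lipschitz, and points move by at most $2n\zeta$.

A point lies on one of the spheres once it has been moved, or once a ball containing it has been treated. It remains in their union afterwards. The final map satisfies (ii). $\square$

**Theorem 3.1.** *Let $k\ge3$ be odd and $n\ge2k-1$. From a system* (6) *one can compute a proper polynomial map $g:\mathbb R^n\to\mathbb R^n$ with rational coefficients such that:*

(a) *if* (6) *is unsolvable, then $(K^{n,k},g)$ has the alternative property;*

(b) *if* (6) *is solvable, then there is a map $f$, monotone relative to $g$, for which* (2) *is strictly feasible but has neither a solution nor an exceptional family.*

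**Proof.** It suffices to treat $n=2k-1$. For larger $n$ we use $(x,x')\mapsto(g(x),x')$, which replaces $Z$ by $Z\times\{0\}$.

*Step 1: Auxiliary sets.* Take $P$ and $\alpha_t$ from Lemma 3.1, and put

$$C=\{\|\omega\|=1\},\qquad R=\{\tfrac12\le\|\omega\|\le2,\ \xi=0\},\qquad T=\{\tfrac14\le\|\omega\|\le2,\ \|\xi\|\le1\}.$$

Then $P\cap T=\Sigma$. By triangulation, $P\cup T$ has an open semialgebraic neighbourhood $\Omega$ with a semialgebraic retraction $\rho:\Omega\to P\cup T$. Let $\Omega'=\Omega\cap\{\|\omega\|>3/2\}$, an open neighbourhood of $P$.

Since $n=2q+1$, general position gives semialgebraic embeddings $\gamma_t:S\to\Omega'$ with disjoint images, so close to the $\alpha_t$ that all segments $[\alpha_t(\theta),\gamma_t(\theta)]$ lie in $\Omega'$. Let $\Gamma=\bigcup_t\gamma_t(S)$. For a small rational $\delta>0$, the closed $\delta$-neighbourhood $N$ of $\Gamma$ has a semialgebraic retraction $\sigma:N\to\Gamma$ with $[x,\sigma(x)]\subset\Omega'$ for all $x\in N$.

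Let $Y$ be the union of $P$, $R$ and all the segments $[\alpha_t(\theta),\gamma_t(\theta)]$. It is a compact semialgebraic subset of $\Omega$, of dimension at most $2q$. Choose a positive rational $\varepsilon<\min\{1/4,\delta/2\}$ such that the $\varepsilon$-neighbourhood of $Y$ lies in $\Omega$. All these objects can be found by search.

Apply Lemma 3.2. Let $Z_1$ be the union of the spheres contained in $N$, and $Z_0$ the union of the others. Then $Z_0\cup Z_1\subset\Omega$ and $Z_1\cap C=\emptyset$. Also $Z_0\ne\emptyset$, since $\pi$ maps the inner boundary of $R$ outside $N$. Each sphere in $Z_0$ has distance greater than $\delta-\varepsilon>\varepsilon$ from $\Gamma$. Thus $Z_0$ misses the closed $\varepsilon$-neighbourhood $N_\varepsilon$ of $\Gamma$.

*Step 2: The map $g$.* For $i=0,1$, let $\varphi_i$ be the product of the polynomials $\|x-a\|^2-b^2$ defining the spheres of $Z_i$. Compute an integer $\lambda>0$ with $\lambda\varphi_0^2\ge1$ on $N_\varepsilon$. With $e=(1,\dots,1)\in\mathbb R^k$, define

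$$V=\omega-2(\|\omega\|^2-1)e,\qquad G=e+\lambda\varphi_0^2V,$$

$$g=\big(G,\ (\|\omega\|^2-1)\varphi_0\varphi_1,\ 0,\dots,0\big). \tag{7}$$

Observe that

$$V=\omega\ \text{ on }C,\qquad V\le-e\ \text{ whenever }\|\omega\|\ge3/2. \tag{8}$$

For $K=K^{n,k}$ and $p=(e,0)$ we have

$$Z=C\cup Z_0\cup Z_1,\qquad v=(G-e)/\|G-e\|.$$

The map $g$ is proper. Indeed, suppose that it stays bounded along a sequence tending to infinity. Along this sequence $\varphi_0\to\infty$, and eventually $\varphi_1\ge1$. Hence $\|\omega\|\to1$ and $V\to0$, which contradicts the formula for $V$.

*Step 3: Proof of (a).* Suppose that the alternative property fails. By Theorem 2.1, some $W:Z\to S$ extends $v|B_r$ for some $r$. On $\{\omega\ne0\}$ define

$$\chi(\omega,\xi)=\big(\omega/\min\{1,\|\omega\|\},\ \xi\big).$$

Every point is either fixed by $\chi$ or sent into $C$. Since $\|\omega\|>1/4$ on $\pi(Y)$, the composition $\chi\circ\pi$ maps $Y$ into $Z$. Put $h=W\circ\chi\circ\pi:Y\to S$.

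On $\pi(\Gamma)\subset N_\varepsilon$ the map $\chi$ is the identity, and $G\le0$ by (8). Thus $\pi(\Gamma)\subset B_r$, and all components of $h$ are negative on $\Gamma$. It follows that $h\circ\gamma_t$ is null-homotopic. So is $h\circ\alpha_t$, because $\alpha_t$ and $\gamma_t$ are homotopic in $Y$.

The maps $\theta\mapsto(2\theta,0)$ and $\theta\mapsto(\theta/2,0)$ from $S$ into $R$ are homotopic. Since $\varepsilon<1/4$, the point $\chi(\pi(\theta/2,0))$ lies in $C$, and its $\omega$-part has positive inner product with $\theta$. Therefore $\theta\mapsto\chi(\pi(\theta/2,0))$ is homotopic in $C$ to $\theta\mapsto(\theta,\xi_0)$, for any $\xi_0$.

For large $\|\xi_0\|$, properness gives $S\times\{\xi_0\}\subset B_r$, and then $W(\theta,\xi_0)=\theta$ by (8). Hence $h$ has degree one on $\Sigma$. By Lemma 3.1, system (6) is solvable.

*Step 4: Proof of (b).* Take $h:P\to S$ as in Lemma 3.1(ii). After a homotopy we may assume that $h=\omega/\|\omega\|$ on $\Sigma$. Extend it by the same formula over $T$, and put $H=h\circ\rho:\Omega\to S$.

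A point of $(Z_0\cup Z_1)\cap C$ is within $\varepsilon$ of a point of $Y$ with $\|\omega\|<5/4$, hence of a point of $R$. It therefore belongs to $T$, and $H=\omega$ there. So $H$ on $Z_0\cup Z_1$ and $\omega$ on $C$ combine to a map $W_0:Z\to S$.

Each $H\circ\gamma_t$ is homotopic to $h\circ\alpha_t$, so $H|\Gamma$ is null-homotopic. Since $H|N$ is homotopic to $H\circ\sigma$, the map $W_0|Z_1$ is null-homotopic. By (8), so is $V/\|V\|$ on $Z_1$. On $C$, which is disjoint from $Z_1$, the maps $W_0$ and $V/\|V\|$ agree. Borsuk's theorem now gives a map $W:Z\to S$ that equals $V/\|V\|$ on $Z_1\cup C$. As $G=e$ on $Z_0$, we obtain

$$G(x)-e=t(x)W(x)\quad\text{for all }x\in Z,\qquad\text{where } t=\|G-e\|. \tag{9}$$

Extend $(W,0)$ to a map $f:\mathbb R^n\to\mathbb R^n$. By (9), $W$ extends $v|B_r$. The proof of Theorem 2.1 shows that there is neither a solution nor an exceptional family. For $x,x'\in Z$, Eq. (9) also gives

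$$\Delta f^T\Delta g=\big(t(x)+t(x')\big)\big(1-W(x)^TW(x')\big)\ge0.$$

Finally, at $u=(e/\sqrt k,0)\in C$ we have $G(u)\ge e$ and $W(u)=e/\sqrt k>0$. Thus (2) is strictly feasible. $\square$

**Corollary 3.1.** *Let $k\ge3$ be odd and $n\ge2k-1$. For each of the following properties, the proper polynomial maps $g$ with rational coefficients that have it form a set which is not recursively enumerable.*

(i) *$(K^{n,k},g)$ has the alternative property.*

(ii) *Every strictly feasible problem* (2) *with $f$ quasi-$P_*^M$ relative to $g$ is solvable.*

(iii) *Every strictly feasible problem* (2) *with $f$ monotone relative to $g$ is solvable.*

**Proof.** By Corollary 2.1, (i)$\Rightarrow$(ii)$\Rightarrow$(iii). For the maps of Theorem 3.1, each property is therefore equivalent to the unsolvability of (6). $\square$

## 4. Decidable cases

**Lemma 4.1.** *From semialgebraic $K$ and $g$ one can compute a finite simplicial pair $(X,A)$ in $\mathbb R^n$, and a simplicial map $A\to S^{k-1}$, which extends continuously over $X$ if and only if $(K,g)$ lacks the alternative property.*

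**Proof.** Choose $p\in\operatorname{ri}K$ with algebraic coordinates. Hardt's theorem [2, Theorem 9.3.2] implies that a semialgebraic function is semialgebraically trivial over some half-line $[r_0,\infty)$, compatibly with a given semialgebraic subset. Apply this to $\|g\|^2$ on $Z$ and the subset $\{g\notin\operatorname{ri}K\}$. Take $r_0>c(p)$ and put $r=r_0+1$.

Let $r'>r$. In the trivialization, move the level $s\ge r_0$ to

$$s+t(r'-r)(s-r_0),\qquad 0\le t\le1,$$

and leave lower levels fixed. This deforms $B_r$ within itself into $B_{r'}$. Any extension of $v|B_{r'}$ over $Z$ is consequently homotopic to $v$ on $B_r$. Also, an extension of $v|B_{r'}$ with $r'\le r$ already extends $v|B_r$. By Borsuk's theorem and Theorem 2.1, the alternative property fails exactly when $v|B_r$ extends over $Z$.

Next apply Hardt's theorem to $\|x\|$. It gives a closed ball $D$ such that the pair $(Z,B_r)$ deformation retracts onto $(Z\cap D,B_r\cap D)$. Passing to this compact pair does not change extendability. Triangulate it by a simplicial pair in $\mathbb R^n$ [1, Theorem 5.43], and replace $v$ by a simplicial approximation. The trivializations, the triangulation and the approximation are all found by search. $\square$

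We need two results about an odd-dimensional sphere $S^s$, $s\ge3$. Cohomology has integer coefficients.

- Vokřínek [16, Theorem 1]: it is decidable whether a simplicial map into $S^s$ from a subcomplex of a finite complex extends continuously over that complex.
- Serre [13, Chapter V]: for a finite complex $X'$, every class in $H^s(X')$ has a nonzero multiple that is the pullback of the generator under some map $X'\to S^s$.

**Lemma 4.2.** *Let $q\ge2$ be even. Given a finite simplicial pair $(X,A)$ in $\mathbb R^{2q}$ and a simplicial map $v:A\to S^q$, one can decide whether $v$ extends to a map $X\to S^q$.*

**Proof.** We may assume that $A\ne\emptyset$. We use the following facts about the James reduced product $J$ of $S^q$ [7, Sections 3.2, 3.C and 4.J].

- $J$ is a CW monoid with unit $*$, with one cell in each dimension divisible by $q$, and with $q$-skeleton $S^q$.
- The standard map $S^q\to\Omega S^{q+1}$ into the loop space extends to a homotopy equivalence $J\to\Omega S^{q+1}$.
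- There are generators $\iota\in H^q(J)$ and $\eta\in H^{2q}(J)$ with $\iota^2=2\eta$. Multiplication pulls $\eta$ back to $\eta\otimes1+\iota\otimes\iota+1\otimes\eta$.

We regard $\eta$ also as an element of $H^{2q}(J,S^q)\cong H^{2q}(J)$.

*Step 1: Extension into $J$.* By adjunction, extending $v$ to a map $X\to J$ is an extension problem into $S^{q+1}$ for the pair

$$\big(X\times[0,1],\ A\times[0,1]\cup X\times\{0,1\}\big).$$

It is decidable by Vokřínek's theorem. If there is no such extension, we answer no. Otherwise cellular and simplicial approximation give a piecewise linear extension $F$ into the finite $2q$-skeleton of $J$, and we find one by search.

*Step 2: The obstruction.* The pair $(J,S^q)$ is $(2q-1)$-connected, and $\pi_{2q}(J,S^q)\cong H_{2q}(J,S^q)\cong\mathbb Z$. For an extension $F':X\to J$ of $v$, the primary obstruction to deforming $F'$ into $S^q$ relative to $A$ is thus $F'^*\eta\in H^{2q}(X,A)$. Since $\dim X\le2q$, it is the only obstruction.

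As $J$ is connected, the map $(a,b)\mapsto(a,ab)$ is a fibre homotopy equivalence of $J\times J$ over its first factor. Hence, up to homotopy relative to $A$, the extensions of $v$ into $J$ are precisely the products $Fu$ with $u:(X,A)\to(J,*)$. The multiplication formula gives

$$(Fu)^*\eta=F^*\eta+F^*\iota\smile u^*\iota+u^*\eta, \tag{10}$$

where $F^*\iota\in H^q(X)$ and $u^*\iota\in H^q(X,A)$.

*Step 3: The last term of (10) vanishes.* This is where the embedding is used. Orient all $2q$-simplices as $\mathbb R^{2q}$ is oriented. Group those not in $A$ into classes, by joining two simplices whenever they share a $(2q-1)$-face not in $A$.

Each $(2q-1)$-face belongs to at most two $2q$-simplices. For a face not in $A$, the corresponding coboundary relation identifies the two dual generators if there are two, and kills the generator if there is only one. Thus $H^{2q}(X,A)$ is free, with one generator for each class that is not killed.

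The union $U$ of such a class has its topological boundary in $A$. The corresponding coordinate of $u^*\eta$ is its value on the relative cycle $[U]$. Extend $u|U$ by the constant $*$ to a map $\tilde u:\mathbb R^{2q}\cup\{\infty\}=S^{2q}\to J$. Since $H^q(S^{2q})=0$,

$$2\langle u^*\eta,[U]\rangle=\langle(\tilde u^*\iota)^2,[S^{2q}]\rangle=0.$$

Therefore $u^*\eta=0$.

*Step 4: A linear problem.* The classes $u^*\iota$ form a subgroup $\Lambda$ of $H^q(X,A)$. By Steps 2 and 3, $v$ extends into $S^q$ if and only if

$$-F^*\eta\in F^*\iota\smile\Lambda. \tag{11}$$

It remains to compute $\Lambda$. Let $X'$ be the suspension of $X\cup\operatorname{cone}(A)$. Under the isomorphism $H^q(X,A)\cong H^{q+1}(X')$, the group $\Lambda$ consists of the classes induced by maps $X'\to S^{q+1}$. It has finite index by Serre's theorem.

Membership in $\Lambda$ is decidable. A cocycle representing a given class determines a map from the $(q+1)$-skeleton of $X'$ to $S^{q+1}$. By Hopf's classification theorem, the class belongs to $\Lambda$ exactly when this map extends over $X'$, and Vokřínek's algorithm decides this.

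For each member of a finite generating set of $H^q(X,A)$ we can thus find a positive multiple in $\Lambda$. These multiples generate a subgroup of finite index. Testing one representative of each of its cosets yields generators of $\Lambda$. Condition (11) is then a finite linear system over $\mathbb Z$. $\square$

**Theorem 4.1.** *Fix $1\le k\le n$. Consider the problem of deciding whether $(K,g)$ has the alternative property, where $K\subset\mathbb R^n$ is an unbounded closed convex semialgebraic set of dimension $k$ and $g$ is a continuous semialgebraic map. This problem is undecidable if and only if*

$$k\text{ is odd},\qquad k\ge3,\qquad n\ge2k-1. \tag{12}$$

*Under* (12) *it remains undecidable for $K=K^{n,k}$ and proper polynomial maps $g$.*

**Proof.** Under (12), apply Corollary 3.1. Otherwise use Lemma 4.1 to obtain an extension problem into $S^{k-1}$. For $k=1,2$, it is decided by connected components and first cohomology, respectively [6, Lemma 2.4]. For even $k\ge4$, Vokřínek's theorem applies. For odd $k\ge3$ we have $n\le2(k-1)$, and Lemma 4.2 applies. $\square$

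**Remark 4.1.** For one given pair of polynomial maps $f,g$, the solvability of (2) is decidable by Tarski's theorem. The undecidability comes from requiring the alternative for every continuous $f$. It also needs equality constraints, since (12) fails when $K$ has interior points. In the decidable dimensions we make no claim about properties (ii) and (iii) of Corollary 3.1.

## 5. Conclusions

- For semialgebraic data, one can decide whether the Zhao–Yuan alternative holds for all continuous $f$ exactly when the dimensions do not satisfy (12).
- In the dimensions (12), no recursively enumerable set of valid cases includes all proper polynomial maps $g$ for which the alternative holds on $\mathbb R^k_+\times\{0\}$.
- On these cones, the same limitation applies to existence theorems under strict feasibility, for maps that are monotone or quasi-$P_*^M$ relative to $g$.
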